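# Contraction for Hash Functions with Coupled Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flipping one bit of a hash function, together with the same bit of every codeword, changes no Hamming distance. Huang, Georgiopoulos and Anagnostopoulos used this symmetry to bound the Rademacher complexity of a Hamming loss by that of the sum of the $B$ bit scores. Their inequality holds when the bits are learned separately, but it fails when they are coupled. We ask what its correct constant is, and we prove that it is $\Theta(\sqrt B)$. The upper bound holds on every sample and has no logarithmic factor, whereas existing contraction inequalities give $O(B)$. The proof also yields a dimension-free $\ell_1$-to-$\ell_2$ contraction principle for the absolute value and the ReLU. With $S$ codewords per class, the constant becomes $\sqrt{B\min\{B,\ln 2S\}}$, up to a factor $O(\ln 2B)$.

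## 1 Introduction

Learned hash functions map data to short binary codes by thresholding $B$ real scores $\mathbf f=(f_1,\dots,f_B)$. The scores are often constrained jointly, for example by decorrelation or orthogonality [2], [3]. Since the orientation of a bit is arbitrary, a natural class $\mathcal F$ of scores is *sign-symmetric*: along with $\mathbf f$, it contains every $(\pm f_1,\dots,\pm f_B)$.

In their study of hashing through codewords, Huang, Georgiopoulos and Anagnostopoulos [1, Lemmas 1 and 2] assert that, for every such class and every $\Psi$ that is 1-Lipschitz in $\ell_1$,

$$\hat{\mathfrak R}(\Psi\circ\mathcal F)\le \hat{\mathfrak R}(\|\mathcal F\|_1)\le \hat{\mathfrak R}(\mathbf 1^T\mathcal F).\tag{1}$$

Here $\hat{\mathfrak R}$ is the empirical Rademacher complexity. They apply (1) to a product class and to a loss that is a sum over bits. In that case, for fixed codewords, the inequality between the outer terms is true. In general both steps are false, which raises a question: *by what factor can a Hamming loss be more complex than the sum of the scores?*

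In this paper we show that the factor is $\Theta(\sqrt B)$ for one codeword per class, and that it rises to $\Theta(B)$ for exponentially many. All of these losses have the same Lipschitz bound in $\ell_1$, so the first result cannot follow from that bound alone.

Sec. 3 formulates the problem. Sec. 4 presents a randomized algorithm that decomposes a matrix of scores. Sec. 5 derives the contraction inequalities and a generalization bound for learned codewords. Sec. 6 gives the lower bounds. The remaining proofs are in the appendices.

## 2 Related Work

Contraction inequalities are either scalar or vector-valued. The scalar inequality [4], applied to each bit, bounds our factor by $B$. Maurer's vector inequality [5] gives $2B$ after a change of basis (Appendix F). The $\ell_\infty$ inequality of Foster and Rakhlin [6] does no better here, since a Hamming loss has $\ell_\infty$-Lipschitz constant $B$. We know of no earlier bound that is $o(B)$ uniformly in the sample size. Maurer [5] also disproved a Hilbert space analogue of (1), and our first example adapts his.

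Our tools come from the theory of Bernoulli processes. Lemma 1 below is known: it is a form of [9, Theorem 2.2]. We derive it from the Bednorz–Latała theorem [7] by the argument of Zadik [8]. The functional $\beta$ of Sec. 5, whose Gaussian version is due to Fernique, is also studied in [9]. Discarding large coordinates along a chain is familiar from Talagrand's work and from [7].

Finally, Lemma 2 is related to the bound on Wasserstein distance by Stein discrepancy in [10]. Chaining with mutual information appears in [11]. The sampling in Appendix F is Maurey's method, in a multilevel form like that of [12].

## 3 Formulation

Fix a sample of size $N$. We identify a class with the bounded set $T\subset\mathbb R^{N\times B}$ of its score matrices, and assume $T\neq\{0\}$. A matrix $t$ has rows $t^n$ and columns $t_b$. We write $|\cdot|$ for the Euclidean and Frobenius norms and for cardinality, and we put $\|t\|_{2,1}=\sum_n|t^n|$.

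The vector $\sigma$ is uniform on $\{\pm1\}^N$. The vectors $x\in\mathbb R^B$ and $g\in\mathbb R^N$ are standard Gaussian, independent of each other and of everything introduced before them. Projections are orthogonal, and $\lesssim$ hides absolute constants. Define

$$W=W(T)=\mathbb E\sup_{t\in T}\|t^T\sigma\|_1,\qquad R_\Psi(T)=\mathbb E\sup_{t\in T}\sum_n\sigma_n\Psi_n(t^n).$$

For a sign-symmetric class, $W=N\hat{\mathfrak R}(\mathbf 1^T\mathcal F)$. We consider losses of the form

$$\Psi_n(v)=\min_{1\le s\le S}\sum_b\varphi_{nsb}(v_b),\qquad \varphi_{nsb}:\mathbb R\to\mathbb R\ \text{ 1-Lipschitz}.\tag{2}$$

They include the hinge distortion of a labeled sample in [1]. They also include the *margin distortion* $\min_s\sum_b\Phi_1(\mu_{sb}v_b)$, where $\mu_1,\dots,\mu_S\in\{\pm1\}^B$ are the codewords of the sample's class and $\Phi_\rho(y)=\min\{1,(1-y/\rho)_+\}$.

**Definition 1.** $\kappa(B,S)$ is the supremum of $R_\Psi(T)/W(T)$ over all $N$, all $T$ and all losses (2).

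We use four standard facts about mutual information, together with their conditional versions.

- **(F1)** $I(\xi;\xi+g)\le I(\xi;U)+\frac12\mathbb E|\xi-U|^2$ for any random vectors $\xi,U$.
- **(F2)** If $\xi$ lies in the range of a fixed projection $P$ and $\alpha\ge1$, then $I(\xi;\alpha\xi+Pg)\le \operatorname{rank}P\cdot\ln\alpha+\frac12\mathbb E|\xi|^2$.
- **(F3)** If $\zeta$ is a standard Gaussian or uniform sign vector, then $\mathbb E\langle\zeta,\xi\rangle\le\sqrt{2I(\zeta;\xi)\,\mathbb E|\xi|^2}$.
- **(F4)** For a random projection $P$, $\mathbb E|P\sigma|^2\le4I(\sigma;P)+2\,\mathbb E\operatorname{rank}P$.

The first two follow from the capacity bound $\frac d2\ln(1+\text{power}/d)$ for the Gaussian channel in dimension $d$. The last two follow from the Donsker–Varadhan formula, using $\mathbb Ee^{\langle\zeta,v\rangle}\le e^{|v|^2/2}$ and $\mathbb Ee^{|P\sigma|^2/4}\le2^{\operatorname{rank}P/2}$ for fixed $v$ and $P$.

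## 4 Decomposition Algorithm

Describing all $B$ columns of a matrix can take $B$ times as much information as describing one combination of them. We avoid this cost by describing only a subspace that nearly contains the columns. The first lemma controls the cost of one combination.

**Lemma 1.** *Let $X$ take values in a finite set $A\subset\mathbb R^N$, and let $s_j=s_0q^j$ with $s_0>0$ and $q\ge2$. There are random vectors $V_j$ such that*

$$J_j=I(X;V_j)+\mathbb E\sum_n\min\{s_j^2(X-V_j)_n^2,1\}$$

*satisfies $\sum_{j\ge0}J_j/s_j\lesssim\mathbb E\max_{a\in A}\langle\sigma,a\rangle$.*

The next two lemmas show that noisy combinations reveal the subspace. The function $\min\{\cdot,1\}$ is applied to a symmetric matrix through its eigenvalues.

**Lemma 2.** *Let $u$ be a finite-valued random $N\times B$ matrix. Put $Y=ux+g$ and $M=\mathbb E[uu^T\mid Y]$. Then*

$$\mathbb E\operatorname{tr}\min\{M,1\}\le4\sqrt{I(ux;Y)\,\mathbb E|u|^2}.$$

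**Lemma 3.** *Let $r$ be a finite-valued random matrix with columns in a fixed subspace $E\subset\mathbb R^N$. Let $m\ge1$ be an integer, and put $J=I(rx;rx+g)+4^{-m}\mathbb E|r|^2$. From $r$ and independent randomness, one can generate a projection $P$ onto a subspace of $E$ such that*

$$I(r;P)\le mJ,\qquad\mathbb E\operatorname{rank}P\le64mJ,\qquad\mathbb E|r-Pr|^2\le256J.$$

Lemma 1 controls a truncated error, while Lemma 3 needs a Euclidean one. To pass between them we discard large rows. Revealing which rows were discarded would cost a factor $\ln N$, so we hide them among randomly masked rows.

**Algorithm 1.** The input is a finite-valued random matrix $t\in T$. Let $q$ be a large absolute constant, and let $s_j=s_0q^j$. Take $s_0$ so small that $s_0|t|\le1$ surely and $s_0\mathbb E|t|^2\le W$. Choose $j_*$ with $N/s_{j_*}\le W$. Set $r_0=t$ and $D_0=\emptyset$. For $j=0,\dots,j_*-1$, perform three steps.

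1. **Mask.** Let $\Omega_j$ be the union of $D_j$ and a random set containing each row independently with probability $q^{-2}$. Obtain $u_j$ from $r_j$ by zeroing the rows in $\Omega_j$. Put $G_j=(\Omega_0,P_0,\dots,\Omega_{j-1},P_{j-1},\Omega_j)$.
2. **Project.** Conditionally on $G_j$, apply Lemma 3 to $s_{j+1}u_j$, with $m=\lceil\log_2q\rceil$ and with $E$ the space of vectors vanishing on $\Omega_j$. Call the result $P_j$, and put $a_j=P_ju_j$.
3. **Discard.** Write $r_j-a_j=r_{j+1}+z_j$, where $z_j$ consists of the rows of norm greater than $1/s_{j+1}$. Add the indices of these rows to $D_j$ to form $D_{j+1}$.

Output $z=r_{j_*}+\sum_jz_j$, and put $a_j=0$ and $P_j=0$ for $j\ge j_*$.

**Proposition 1.** *The output satisfies $t=z+\sum_ja_j$ and $a_j=P_ja_j$. Moreover, if*

$$h_j=I(t;P_0,\dots,P_j)+\sum_{i\le j}(j+1-i)\big(\mathbb E\operatorname{rank}P_i+s_i^2\mathbb E|a_i|^2\big),$$

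*then $\mathbb E\|z\|_{2,1}+\sum_{j\ge0}h_j/s_j\lesssim W$.*

These four statements are proved in Appendices A–D.

## 5 Consequences for Generalization Performance

**Definition 2.** For a finite-valued random vector $U\in\mathbb R^N$, let $\beta(U)$ be the maximum of $\mathbb E\langle\sigma,U\rangle$ over all couplings of $U$ with a uniform sign vector $\sigma$.

Mixing couplings shows that $\beta$ is concave in the law of $U$. It has the following further properties.

**Lemma 4.** *(a) If $\varphi_1,\dots,\varphi_N$ are 1-Lipschitz, then $\beta\big((\varphi_n(U_n))_n\big)\le\beta(U)$.*

*(b) Let $(t,\lambda)$ be a finite-valued random pair with $t\in T$, $\lambda\in[0,\infty)^B$ and $|\lambda|\le1$. Given the pair, let $U=t_b/\lambda_b$ with probability $\lambda_b^2$, and let $U=0$ with the remaining probability. Then $\beta(U)\lesssim W$.*

Taking $\lambda$ deterministic and using concavity gives $\sum_b\lambda_b\beta(t_b)\lesssim W$. Hence

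$$\Big(\sum_b\beta(t_b)^2\Big)^{1/2}\lesssim W(T).\tag{3}$$

This resembles Orlicz's inequality $(\sum_b\|v_b\|^2)^{1/2}\lesssim\max_\pm\|\sum_b\pm v_b\|$, which holds in spaces of cotype 2. However, (3) needs no geometric assumption on the class. It leads to our main result.

**Theorem 1.** *For all $N$, $B$ and $T$, the following hold.*

*(a) For all $\lambda\in\mathbb R^B$ and all 1-Lipschitz functions $\varphi_{nb}$,*

$$\mathbb E\sup_{t\in T}\sum_n\sigma_n\sum_b\lambda_b\varphi_{nb}(t_{nb})\lesssim|\lambda|\,W(T).$$

*Moreover, $\kappa(B,1)=\Theta(\sqrt B)$.*

*(b) If $\varphi:\mathbb R\to\mathbb R$ is 1-Lipschitz and positively homogeneous, and is applied entrywise, then*

$$\mathbb E\sup_{t\in T}\Big\|\sum_n\sigma_n\varphi(t^n)\Big\|_2\lesssim\mathbb E\sup_{t\in T}\Big\|\sum_n\sigma_nt^n\Big\|_1.$$

*For $\varphi=|\cdot|$, the exponent $2$ cannot be replaced by any $p<2$.*

The second inequality in (1) compares $\ell_1$ with $\ell_1$. Part (b) identifies how much the norm on the left must be weakened to obtain a true, dimension-free statement. We turn next to several codewords per class.

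**Theorem 2.** *For all $B,S\ge1$,*

$$\sqrt{B\min\{B,\ln2S\}}\ \lesssim\ \kappa(B,S)\ \lesssim\ \min\big\{B,\ S\sqrt B,\ \sqrt{B\ln2S}\,\ln2B\big\}.$$

*For arbitrary losses $\Psi_n$ that are 1-Lipschitz in $\ell_1$, the optimal constant is $\Theta(B)$.*

Finally, let the codewords be learned as well, one for each of $C$ classes. As in [1], let $er(\mathbf f,\mu)$ be the expected fraction of bits in which a sample's hash code differs from the codeword of its class. For i.i.d. labeled samples $(x_n,l_n)$, put

$$\widehat{er}(\mathbf f,\mu)=\frac1{NB}\sum_{n,b}\Phi_\rho\big(\mu_{l_nb}f_b(x_n)\big).$$

**Corollary 1.** *There is an absolute constant $K$ with the following property. Let $\mathcal F$ be a countable, pointwise bounded, sign-symmetric class, and fix $\rho>0$ and $0<\delta<1$. With probability at least $1-\delta$, all $\mathbf f\in\mathcal F$ and $\mu\in\{\pm1\}^{C\times B}$ satisfy*

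$$er(\mathbf f,\mu)\le\widehat{er}(\mathbf f,\mu)+\frac{K\,\mathbb E\hat{\mathfrak R}(\mathbf 1^T\mathcal F)}{\rho\sqrt B}+\sqrt{\frac{2C\ln2}{N}}+\sqrt{\frac{\ln(1/\delta)}{2N}}.$$

For example, suppose that every sum $B^{-1/2}\sum_b\pm f_b$ belongs to a scalar class $\mathcal G$. Orthonormal hash directions satisfy this with $\mathcal G$ a Hilbert ball, but $\mathcal G$ may be arbitrary. The complexity term is then at most $K\,\mathbb E\hat{\mathfrak R}(\mathcal G)/\rho$, whatever the code length.

The upper bounds of this section are proved in Appendices E–G.

## 6 Extremal Examples

Both examples use sign-symmetric classes and the margin distortion. On $\{\pm1\}^B$, this loss is the Hamming distance to the nearest codeword of the class.

### 6.1 One Codeword per Class

Let $B$ be a power of two, let $N=B$, and let $H$ be a Hadamard matrix. Let $T$ consist of the matrices $DHD'$, where $D$ and $D'$ are diagonal with diagonal entries in $\{0,\pm1\}$ and $\{\pm1\}$, respectively. Since $\|D'H^TD\sigma\|_1\le\sqrt B\,|H^TD\sigma|$, we have $W\le B^{3/2}$.

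Give sample $n$ the codeword $H^n$. The choice $D=-\operatorname{diag}\sigma$, $D'=\mathrm{Id}$ makes its loss $B$ if $\sigma_n=1$, and $0$ otherwise. Hence $R_\Psi(T)\ge B^2/2$ and $\kappa(B,1)\ge\sqrt B/2$. Padding with zero columns handles the other values of $B$, up to a constant.

Next choose $D_{nn}=(1+\sigma_n)/2$. For $\varphi=|\cdot|$ this gives

$$\mathbb E\sup_t\Big\|\sum_n\sigma_n\varphi(t^n)\Big\|_p\ge\tfrac12B^{1+1/p},$$

which proves the sharpness claim in Theorem 1(b). The same choice gives $R_{\|\cdot\|_1}(T)\ge B^2/2$, so the second step of (1) fails at $B=8$. The first step already fails for $B=1$, $T=\{\pm1\}^N$ and $\Psi(v)=v$.

### 6.2 Several Codewords per Class

By Sec. 6.1 we may assume that $B$ is large. Put $m=\min\{\lfloor\log_22S\rfloor,\lfloor B/32\rfloor\}$ and $N=Bm$. Index the samples by pairs $(i,k)$ with $i\le B$ and $k\le m$. Write $\sigma=(\sigma_1,\dots,\sigma_B)$ with $\sigma_i\in\{\pm1\}^m$.

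Draw independent uniform words $c_{i,w}\in\{\pm1\}^B$ for $i\le B$ and $w\in\{\pm1\}^m$. Call $\sigma$ *good* if the square matrix with rows $c_{i,\sigma_i}$ has operator norm at most $3\sqrt B$. For fixed $\sigma$ this is a matrix of independent signs, so $\sigma$ is good with probability tending to one. By Hoeffding's inequality, the probability that two words with the same $i$ are at distance below $B/4$ is at most $B4^me^{-B/8}=o(1)$. We can therefore fix words with no such pair, for which at least $15/16$ of all $\sigma$ are good.

For good $\sigma$, let $t(\sigma)$ be the matrix whose row $(i,k)$ is $c_{i,\sigma_i}$. Let $T$ consist of these matrices and all their column sign changes. The operator norm bound gives

$$W\le3B\,\mathbb E\Big|\Big(\sum_k\sigma_{ik}\Big)_{i\le B}\Big|\le3B\sqrt N.$$

Give sample $(i,k)$ its own class, with the $2^{m-1}\le S$ codewords $\{c_{i,w}:w_k=-1\}$. At $t(\sigma)$, its loss is $0$ if $\sigma_{ik}=-1$, and at least $B/4$ otherwise. For the remaining $\sigma$, the supremum is at least $-BN$. Thus

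$$R_\Psi(T)\ge\frac{BN}8-\frac1{16}\cdot\frac{5BN}4=\frac{3BN}{64}.$$

It follows that $\kappa(B,S)\ge\sqrt{Bm}/64$, which gives both lower bounds in Theorem 2.

## 7 Conclusions

For arbitrary sign-symmetric classes, the reduction proposed in [1] costs $\Theta(\sqrt B)$ with one codeword per class. The order is the same for any bounded number of codewords, and it is $\Theta(B)$ for exponentially many. Between these regimes our bounds differ by a factor of at most $O(\ln2B)$, which we have not removed. The absolute constants are large and have not been optimized.

## Appendix A: Proof of Lemma 1

Put $b=\mathbb E\max_{a\in A}\langle\sigma,a\rangle$. The theorem of Bednorz and Latała [7, Theorem 1.1] gives $A\subset A_1+A_2$ with $\mathbb E\sup_{a\in A_1}\langle g,a\rangle\lesssim b$ and $\sup_{a\in A_2}\|a\|_1\lesssim b$. We may take both sets finite and write $X=X_1+X_2$, where $X_i\in A_i$ is a function of $X$.

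Let $V(s)$ be the point of $\operatorname{conv}A_1$ nearest to $X_1+g/s$. It attains the maximum in

$$F(s)=\max_{v\in\operatorname{conv}A_1}\Big(\langle g,v-X_1\rangle-\frac s2|v-X_1|^2\Big).$$

The function $F$ is nonnegative and convex, and $F'(s)=-\frac12|V(s)-X_1|^2$. Hence $\psi(s)=\mathbb E|V(s)-X_1|^2$ is nonincreasing, and $\int_0^\infty\psi\le2\,\mathbb EF(0)\lesssim b$.

The I–MMSE identity [13] states that $\frac d{ds}I(X_1;sX_1+g)$ equals $s$ times the least mean squared error in estimating $X_1$ from $sX_1+g$. That error is at most $\psi(s)$. Together with monotonicity, this gives

$$I(X;V(s))+s^2\psi(s)\le3\int_0^sy\,\psi(y)\,dy.$$

Take $V_j=V(s_j)$. Since $\sum_{j:s_j\ge y}1/s_j\le2/y$, these terms contribute $O(b)$ to $\sum_jJ_j/s_j$. The contribution of $X_2$ is also $O(b)$, because

$$\min\{(y+y')^2,1\}\le2y^2+2\min\{y'^2,1\},\qquad\sum_js_j^{-1}\min\{s_j^2y^2,1\}\le4|y|.\qquad\blacksquare$$

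## Appendix B: Proof of Lemma 2

The law of $Y$ is a finite mixture of nondegenerate Gaussians, so it has a smooth positive density. By Brenier's theorem and Caffarelli's regularity theory on $\mathbb R^N$ [14], there is a convex $\psi$ such that $\nabla\psi$ is a $C^1$ diffeomorphism and $Z=\nabla\psi(Y)$ is standard Gaussian. The inverse map is the gradient of the convex conjugate $\psi^*$. With $H=\nabla^2\psi(Y)$, we have $\nabla^2\psi^*(Z)=H^{-1}$.

If $\xi\sim N(0,\Sigma)$ and $\chi$ is convex and $C^2$ with $\mathbb E|\nabla\chi(\xi)|^2<\infty$, then

$$\mathbb E\langle\xi,\nabla\chi(\xi)\rangle=\mathbb E\operatorname{tr}\big(\Sigma\nabla^2\chi(\xi)\big).$$

This is Gaussian integration by parts, justified by cutoffs and monotone convergence since the trace is nonnegative. Apply it to $\psi$ conditionally on $u$, with $\Sigma=\mathrm{Id}+uu^T$. Apply it also to $\psi^*$ and $Z$. Writing $\tau=\mathrm{Id}+M$, we obtain

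$$\mathbb E\langle Y,Z\rangle=\mathbb E\operatorname{tr}(\tau H)=\mathbb E\operatorname{tr}H^{-1}.$$

Expanding $|\tau^{1/2}H^{1/2}-H^{-1/2}|^2\ge0$ gives $\operatorname{tr}(\tau H)+\operatorname{tr}H^{-1}\ge2\operatorname{tr}\tau^{1/2}$. Hence $\mathbb E\langle Y,Z\rangle\ge\mathbb E\operatorname{tr}\tau^{1/2}$.

On the other hand, $\mathbb E\langle g,Z\rangle\le N$ by Cauchy–Schwarz, and $I(ux;Z)\le I(ux;Y)$. By (F3),

$$\mathbb E\operatorname{tr}\big(\tau^{1/2}-\mathrm{Id}\big)\le\mathbb E\langle ux,Z\rangle\le\sqrt{2I(ux;Y)\,\mathbb E|u|^2}.$$

The lemma follows from $\sqrt{1+y}-1\ge(\sqrt2-1)\min\{y,1\}$ for $y\ge0$. ∎

## Appendix C: Proof of Lemma 3

Start with $Q_0=0$. Given a projection $Q_k$ determined by the earlier observations $Y_{<k}$, put

$$u_k=2^{k-m}(\mathrm{Id}-Q_k)r,\qquad Y_k=u_kx_k+g_k,\qquad M_k=\mathbb E[u_ku_k^T\mid Y_{\le k}],$$

with fresh Gaussians $x_k,g_k$. Let $Q_k'$ project onto the eigenspaces of $M_k$ with eigenvalue above $1$. Its range lies in $E$ and is orthogonal to that of $Q_k$. Hence $Q_{k+1}=Q_k+Q_k'$ is a projection. We take $P=Q_m$.

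Given $Y_{<k}$, the observation $Y_k$ can be simulated by applying a linear contraction to $rx_k+g$ and adding independent Gaussian noise. Also, $rx_k+g$ depends on the past only through $rx_k$. Therefore

$$I(r;Y_k\mid Y_{<k})\le I(u_kx_k;Y_k\mid Y_{<k})\le I(rx_k;rx_k+g\mid Y_{<k})\le J.$$

The chain rule gives $I(r;P)\le mJ$.

Put $\gamma_k=\mathbb E|u_k|^2$, so that $\gamma_0\le J$. Lemma 2, applied conditionally, and Cauchy–Schwarz give

$$\mathbb E\operatorname{rank}Q_k'+\tfrac14\gamma_{k+1}=\mathbb E\operatorname{tr}\min\{M_k,1\}\le4\sqrt{J\gamma_k}.$$

By induction, $\gamma_k\le256J$ and $\mathbb E\operatorname{rank}Q_k'\le64J$. Since $u_m=r-Pr$, the lemma follows. ∎

## Appendix D: Proof of Proposition 1

The two identities hold by construction. By induction, $r_j$ vanishes on $D_j$, equals $t-\sum_{i<j}a_i$ on the other rows, and has rows of norm at most $1/s_j$. The matrices $u_j$ and $a_i$, for $i<j$, are functions of $(t,G_j)$. They are therefore finite-valued given $G_j$.

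Put $\ell=\ln q\ge5$. Until the last step, implied constants do not depend on $q$.

**Step 1: notation.** A standard Gaussian variable $\gamma$ satisfies

$$\mathbb E(|\gamma|-\ell)_+^2\le e^{-\ell^2/2}<q^{-2}.\tag{4}$$

We can thus choose an odd, finite-valued function $\theta$ with $|\theta(y)|\le\min\{|y|,\ell\}$ and $\mathbb E(\gamma-\theta(\gamma))^2\le q^{-2}$. Put $\bar x=(\theta(x_b))_b$ and $X=t\bar x$. Since $\langle\sigma,t\bar x\rangle\le\ell\|t^T\sigma\|_1$, Lemma 1 supplies $V_j$ and $J_j$ with $\sum_jJ_j/s_j\lesssim\ell W$. We generate $V_j$ from $X$ with fresh randomness. Define

$$e_j=s_j^2\mathbb E|r_j|^2+\mathbb E|D_j|,\qquad y_j=\mathbb E\operatorname{rank}P_j+s_j^2\mathbb E|a_j|^2,$$

$$\Lambda_j=q^2\ell^2J_j+e_j+\ell\sum_{i<j}(j+1-i)y_i.$$

**Step 2: information in the residual.** We claim that

$$I(u_jx;\,s_{j+1}u_jx+g\mid G_j)\lesssim\Lambda_j.\tag{5}$$

For $i<j$, let $Z_i=a_i\bar x+P_ig_i/s_{j+1}$, with fresh Gaussians $g_i$. Let $\Pi$ zero the coordinates in $\Omega_j$. Then

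$$\Pi\Big(V_j-\sum_{i<j}Z_i\Big)=u_j\bar x+\Pi(V_j-X)-\frac1{s_{j+1}}\Pi\sum_{i<j}P_ig_i.$$

Let $U$ be this vector with its coordinates clipped to $[-c,c]$, where $c=\ell/s_j$. For real $p,p',p''$ we have

$$|\operatorname{clip}(p+p'+p'')-p|\le(|p|-c)_++\min\{|p'|,2c\}+|p''|.$$

We bound the three resulting errors in mean square.

- Each row $v$ of $u_j$ has $\ell|v|\le c$. Shrinking the coefficients of a Rademacher sum does not increase the mean of a convex function of the sum. Conditioning on the $|x_b|$ and using (4) therefore gives $\mathbb E_x(|\langle v,\bar x\rangle|-c)_+^2\le q^{-2}|v|^2$. The first error is at most $e_j/s_{j+1}^2$.
- The second error is at most $4\ell^2J_j/s_j^2$.
- The third error is at most $s_{j+1}^{-2}\sum_{i<j}\mathbb E\operatorname{rank}P_i$.

In addition, $\mathbb E|u_j(x-\bar x)|^2\le q^{-2}\mathbb E|u_j|^2\le e_j/s_{j+1}^2$. Altogether,

$$s_{j+1}^2\mathbb E|U-u_jx|^2\lesssim\Lambda_j.$$

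The vectors $V_j,Z_0,\dots,Z_{j-1}$ are conditionally independent given $(t,x,G_j)$, and $V_j$ depends on this triple only through $X$. Data processing and (F2), with $\alpha=q^{j+1-i}$, give

$$I(u_jx;U\mid G_j)\le I(X;V_j)+\sum_{i<j}I(t,x;Z_i\mid G_j)\le J_j+\ell\sum_{i<j}(j+1-i)y_i.$$

Now (5) follows from (F1).

**Step 3: one iteration.** We have $4^{-m}s_{j+1}^2\mathbb E|u_j|^2\le e_j$. By (5), the conditional parameter $J$ of Lemma 3 therefore has mean $O(\Lambda_j)$. Consequently,

$$y_j+I(t;P_j\mid G_j)\lesssim\ell\Lambda_j,\qquad s_{j+1}^2\mathbb E|u_j-a_j|^2\lesssim\Lambda_j.\tag{6}$$

Masking removes little, since $s_{j+1}^2\mathbb E|r_j-u_j|^2\le e_j$. Hence $s_{j+1}^2\mathbb E|r_j-a_j|^2\lesssim\Lambda_j$. Each discarded row $v$ satisfies $1\le s_{j+1}|v|\le s_{j+1}^2|v|^2$, so

$$e_{j+1}+s_{j+1}\mathbb E\|z_j\|_{2,1}\lesssim\Lambda_j.\tag{7}$$

Given $t$ and the past, $\Omega_j$ has the law of the random mask conditioned to contain $D_j$. Its relative entropy from the unconditioned mask is $|D_j|\ln q^2$. Thus

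$$I(t;\Omega_j\mid\Omega_0,P_0,\dots,\Omega_{j-1},P_{j-1})\le2\ell e_j.\tag{8}$$

**Step 4: summation.** Let $\Sigma=\sum_{j<j_*}\Lambda_j/s_j$, which is finite. Insert (6) and (7) into the definition of $\Lambda_j$. Using $e_0/s_0\le W$ and $\sum_{k\ge1}(k+1)q^{-k}\lesssim1/q$, we get

$$\Sigma\le K_0q^2\ell^3W+K_0\frac{\ell^2}q\,\Sigma$$

for an absolute constant $K_0$. Fix $q$ so that $K_0\ell^2/q\le\frac12$. Then $\Sigma\lesssim W$.

By (7) and $\|r_{j_*}\|_{2,1}\le N/s_{j_*}\le W$, we have $\mathbb E\|z\|_{2,1}\lesssim W$. By (6), (8) and the chain rule,

$$h_j\lesssim\sum_{i\le j,\ i<j_*}(j+1-i)\Lambda_i.$$

Hence $\sum_jh_j/s_j\lesssim\Sigma\lesssim W$. ∎

## Appendix E: Proofs of Lemma 4 and Theorem 1

**Lemma 4(a).** Fix a coupling and an index $n$, and condition on all signs except $\sigma_n$. Let $c$ be a conditional median of $U_n$. Replace $\sigma_n$ by $\sigma_n'=\operatorname{sgn}(U_n-c)$, randomizing ties so that $\sigma_n'$ is conditionally uniform. Then, conditionally,

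$$\mathbb E\,\sigma_n\varphi_n(U_n)=\mathbb E\,\sigma_n\big(\varphi_n(U_n)-\varphi_n(c)\big)\le\mathbb E|U_n-c|=\mathbb E\,\sigma_n'U_n.$$

The new sign vector is uniform, and the joint law of $U$ and the other signs is unchanged. Repeat this for each $n$.

**Lemma 4(b).** Fix a coupling with $\sigma$, and let $b$ be the selected column. Run Algorithm 1 on $t$ with fresh randomness, so that $I(\sigma;P_j)\le I(t;P_j)$. By (F4), $\mathbb E|P_j\sigma|^2\lesssim h_j$.

Read all quotients by $\lambda_b$ as zero when no column is selected. The selection probabilities give

$$\mathbb E|a_{j,b}/\lambda_b|^2\le\mathbb E|a_j|^2\le h_j/s_j^2,\qquad\mathbb E\|z_b/\lambda_b\|_1=\mathbb E\sum_{n,b'}\lambda_{b'}|z_{nb'}|\le\mathbb E\|z\|_{2,1}.$$

Here $z_b$ is a column of the output $z$. By Cauchy–Schwarz and Proposition 1,

$$\mathbb E\langle\sigma,U\rangle\le\mathbb E\|z\|_{2,1}+\sum_j\mathbb E\langle P_j\sigma,a_{j,b}/\lambda_b\rangle\lesssim\mathbb E\|z\|_{2,1}+\sum_j\frac{h_j}{s_j}\lesssim W.$$

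**Theorem 1.** By choosing an approximate maximizer for each $\sigma$, we may assume that $T$ is finite.

For (a), let $t=t(\sigma)$ be a maximizer. Lemma 4(a) bounds the left side by $\sum_b|\lambda_b|\beta(t_b)$, which is $O(|\lambda|W)$ by (3).

For (b), put $y=\varphi(t)^T\sigma$. Since $|y|\le|y_+|+|y_-|$ and $\sigma$ is symmetric, $\mathbb E\sup_t|y|\le2\,\mathbb E\sup_t|y_+|$. Let $t(\sigma)$ maximize $|y_+|$. Put $\lambda=y_+/|y_+|$, or $\lambda=0$ if $y_+=0$. With $U$ as in Lemma 4(b), homogeneity gives

$$\mathbb E|y_+|=\mathbb E\sum_b\lambda_b\langle\sigma,\varphi(t_b)\rangle=\mathbb E\langle\sigma,\varphi(U)\rangle\le\beta(U)\lesssim W.$$

The lower bounds were proved in Sec. 6.1. ∎

## Appendix F: Proof of Theorem 2

The lower bounds were proved in Sec. 6.2. For the upper bounds, we may again take $T$ finite. Maurer's inequality [5, Corollary 4] states that, for functions $\Psi_n$ that are $L$-Lipschitz in the Euclidean norm,

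$$R_\Psi(T)\le\sqrt2L\,\mathbb E\sup_{t\in T}\sum_{n,b}\sigma_{nb}t_{nb},$$

where all the signs $\sigma_{nb}$ are independent.

**The bound $B$.** A 1-Lipschitz function for $\ell_1$ is $\sqrt B$-Lipschitz for $\ell_2$. Pad with zero columns to a power of two $B'\le2B$. Apply Maurer's inequality in the orthonormal basis $H_k/\sqrt{B'}$ of Hadamard columns. Since $\mathbb E\sup_t\langle\sigma,tH_k\rangle\le W$, we get $R_\Psi(T)\le\sqrt{2BB'}\,W\le2BW$.

**The bound $S\sqrt B$.** Apply Maurer's inequality to the minimum on $\mathbb R^S$. Then apply Theorem 1(a) to each of the $S$ resulting terms.

**The bound $\sqrt{B\ln2S}\,\ln2B$.** Run Algorithm 1 on a maximizer $t=t(\sigma)$. Deleting $z$ changes the expected sum by at most $\sqrt B\,\mathbb E\|z\|_{2,1}\lesssim\sqrt BW$. It remains to treat $a=\sum_ja_j$.

Put $w_k=h_k/s_k$. With independent standard Gaussian $N\times B$ matrices $\Gamma_{ik}$, define

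$$v_k=\sum_{0\le i\le k}\Big(a_i+\frac{P_i\Gamma_{ik}}{s_k\sqrt B}\Big).$$

For $k<0$, put $v_k=0$ and $h_k=w_k=0$, keeping $s_k=s_0q^k$. The definition of $h_k$ and (F2) give, for $k'\ge k$,

$$\mathbb E|v_k-v_{k-1}|^2\lesssim\frac{w_k}{s_k},\qquad\sum_bI(\omega;v_{k,b}\mid P_0,\dots,P_{k'})\lesssim Bh_k.\tag{9}$$

Here $\omega$ denotes $t$ together with the output of the algorithm. Given $\omega$, all the columns $v_{k,b}$ are independent.

For an $N\times S$ array $A$, put $\|A\|_*^2=\sum_n\max_sA_{ns}^2$. Define the arrays $F_b(v)=(\varphi_{nsb}(v_{nb}))_{n,s}$ and $F=\sum_bF_b$. Let $L=\lceil\log_qB\rceil$, and let $\eta_{jkb}$ be independent Bernoulli variables with means $q^{j-k}$. For $j\in\mathbb Z$, set

$$A_j=F(v_j)+\sum_{k=j+1}^{j+L}\sum_bq^{k-j}\eta_{jkb}\big(F_b(v_k)-F_b(v_{k-1})\big),\qquad\bar w_j=\sum_{k=j-1}^{j+L}w_k.$$

Averaging $A_j$ over $\eta$ gives $F(v_{j+L})$.

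We first bound the increments. For independent centered variables $\zeta_i$ and numbers $|c_{si}|\le c_i$, symmetrization and the subgaussian maximal inequality give

$$\mathbb E\max_{s\le S}\Big(\sum_i\zeta_ic_{si}\Big)^2\lesssim\ln(2S)\sum_ic_i^2\,\mathbb E\zeta_i^2.$$

Applying this to each row and using (9), we get $\mathbb E\|A_j-F(v_{j+L})\|_*^2\lesssim\ln(2S)\,s_j^{-1}\sum_{k=j+1}^{j+L}w_k$. Since $q^L\ge B$, we also have

$$\mathbb E\|F(v_{j+L})-F(v_{j+L-1})\|_*^2\lesssim Bw_{j+L}/s_{j+L}\le w_{j+L}/s_j.$$

Therefore

$$\mathbb E\|A_j-A_{j-1}\|_*^2\lesssim\ln(2S)\,\bar w_j/s_j.\tag{10}$$

We next bound the information. The pair $(A_j,A_{j-1})$ is determined by $\eta$ and by some of the columns $v_{k,b}$ with $j-1\le k\le j+L$. Which columns are needed depends only on $\eta$, and each is needed with probability at most $2q^{j-k}$. Revealing $P_0,\dots,P_{j+L}$ first and then using (9), we obtain

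$$I(\sigma;A_j,A_{j-1})\le I(t;A_j,A_{j-1})\lesssim h_{j+L}+B\sum_{k=j-1}^{j+L}q^{j-k}h_k\lesssim Bs_j\bar w_j.\tag{11}$$

Let $\xi_j$ be the vector of row minima of $A_j$. By (F3), (10) and (11),

$$\mathbb E\langle\sigma,\xi_j-\xi_{j-1}\rangle\lesssim\sqrt{B\ln2S}\;\bar w_j.$$

For $j<-L$, the vector $\xi_j$ is deterministic. As $j\to\infty$, it converges in $L_2$ to $(\Psi_n(a^n))_n$. Finally, $\sum_j\bar w_j=(L+2)\sum_kw_k\lesssim W\ln2B$. Summing over $j$ completes the proof. ∎

## Appendix G: Proof of Corollary 1

By [15, Theorem 3.1], with probability at least $1-\delta$, the mean of every loss in a $[0,1]$-valued class exceeds its empirical mean by at most twice the expected Rademacher complexity plus $\sqrt{\ln(1/\delta)/(2N)}$. The margin loss dominates the bit error. It therefore suffices to show, on each sample, that

$$\mathbb E\sup_{t,\mu}\frac1B\sum_{n,b}\sigma_n\Phi_\rho(\mu_{l_nb}t_{nb})\le\frac{KW}{2\rho\sqrt B}+\sqrt{\frac{NC\ln2}2}.$$

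Let $(t,\mu)$ be an approximate maximizer, as a function of $\sigma$. Fix $b$, and let $\nu\in\{\pm1\}^C$ be column $b$ of $\mu$. Put $\xi_n=\Phi_\rho(\nu_{l_n}t_{nb})-\frac12\in[-\frac12,\frac12]$. The centering does not change the expected sum.

Marton's inequality [16] couples any law on $\{\pm1\}^N$ with the uniform law at expected Hamming distance at most $\sqrt{N\cdot\mathrm{KL}/2}$, where $\mathrm{KL}$ is its relative entropy from the uniform law. Apply it conditionally on $\nu$. Since $I(\sigma;\nu)\le C\ln2$, we obtain a vector $\sigma'$ that is uniform given $\nu$ and satisfies

$$\mathbb E\langle\sigma-\sigma',\xi\rangle\le\sqrt{(NC\ln2)/2}.$$

Lemma 4(a), applied conditionally on $\nu$, and the concavity of $\beta$ give $\mathbb E\langle\sigma',\xi\rangle\le\beta(t_b)/\rho$. Average over $b$ and use $\sum_b\beta(t_b)\lesssim\sqrt BW$, which follows from (3). ∎
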